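# Exact thresholds for estimating the number of diagonal blocks, with and without penalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brault, Delattre, Lebarbier, Mary-Huard and Lévy-Leduc showed that least squares can count the diagonal blocks of a noisy $n\times n$ matrix without a penalty. We determine how far this extends when the blocks are numerous. Suppose that the noise is standard Gaussian and that block lengths lie between $L$ and $n/2$, where $L\to\infty$ and $L\le n^{1-\alpha}$ for some $\alpha>0$. Suppose that block means differ from the baseline by at least $\lambda$, where $\lambda^2L^2=\kappa\log(n/L)$. With an optimally chosen minimal block length, the unpenalized estimator has its threshold for uniform consistency at $\kappa=8+4\sqrt2$. No deterministic, nondecreasing, concave penalty on the number of blocks lowers this threshold. A *negative* linear penalty lowers it to about $8.89$, which is optimal among deterministic concave penalties. The threshold over all estimators is $8$.

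## 1. Introduction

In one-dimensional segmentation, a new change-point never worsens the least-squares fit, so the number of segments is chosen with a penalty; see Lavielle and Moulines (2000) and Lebarbier (2005). Block diagonal matrices, used by Lévy-Leduc et al. (2014) to model Hi-C data, behave differently. Cutting a block sends a rectangle of entries to the baseline, and this has a cost.

Brault et al. (2017a) deduced that the unpenalized estimator of the number of blocks is consistent. They fix the number of blocks and the means, and remark that block lengths much larger than $n^{3/4}(\log n)^{1/8}$ would suffice. They end by asking whether a penalty becomes necessary outside their asymptotic framework.

To our knowledge, later work gives no sharp limit for this estimator. Wang et al. (2017) analyze a related network model with a fixed number of blocks of length proportional to $n$. Brault et al. (2017b) treat matrices that are constant on the cells of a grid. In dimension one, the signal strength needed to detect many change-points was found up to numerical constants by Frick et al. (2014) and Verzelen et al. (2020).

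Our aim is to find exact constants for counting diagonal blocks. We prove three lower bounds: one for all estimators, one for least squares with a concave penalty of either sign, and one for least squares with a nondecreasing concave penalty. Each has a matching upper bound, and the three constants are different.

The closest methodological precedent is in sparse regression. Ji and Jin (2012) showed that ideally tuned $\ell_0$ penalization can miss the optimal phase boundary, and Jin et al. (2014) attain that boundary using a lower bound on the nonzero fitted coefficients. We borrow this device for our minimax estimator. The main work here is to show that, among all rearrangements of arbitrarily many blocks, a single merge or split is the most dangerous.

Section 2 describes the model and the estimators. Section 3 states the results, Section 4 evaluates the thresholds and Section 5 discusses them. Section 6 contains the proofs.

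## 2. Statistical framework

### 2.1. Modeling

We observe $Y_{i,j}=\mu_{i,j}+\varepsilon_{i,j}$ for $1\le i\le j\le n$. Such arrays are equipped with the Euclidean norm. The noise level is normalized to one:

**(A1)** The $\varepsilon_{i,j}$ are i.i.d., and $\mathbb E[e^{\nu\varepsilon_{1,1}}]\le e^{\nu^2/2}$ for all real $\nu$.

By *Gaussian noise* we mean $\varepsilon_{i,j}\sim\mathcal N(0,1)$.

For an interval of integers $B$, let $T_B$ be the indicator of the triangle $\{(i,j)\in B^2:i\le j\}$. Let $L=L_n$ be an integer and put $N=n/L$. For a fixed $\kappa>0$, define $\lambda>0$ by
$$\lambda^2L^2=\kappa\log N .$$
The class $\Theta_n(\kappa)$ consists of the means
$$\mu=\mu_0\mathbf 1+\sum_{k=1}^{K^\star}a_kT_{B_k},\qquad B_k=[t_{k-1},t_k),\qquad L\le |B_k|\le n/2,\qquad |a_k|\ge\lambda,$$
where $1=t_0<\dots<t_{K^\star}=n+1$. The baseline $\mu_0$ and the number $K^\star$ are arbitrary. Throughout the paper we assume:

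**(A2)** $L\to\infty$, and $L\le n^{1-\alpha}$ for some fixed $\alpha>0$.

### 2.2. Inference

Fix an integer $m=m_n$ with $1\le m\le L$. A partition $\mathcal B$ of $\{1,\dots,n\}$ into intervals is *admissible* if its lengths lie in $[m,3n/4)$. No other bound is placed on its number of blocks $|\mathcal B|$.

Let $G_{01}$ be the upper right square of side $\lfloor n/4\rfloor$, which meets no true block. Set $X=Y-\bar Y_{G_{01}}\mathbf 1$ and
$$Q(\mathcal B)=\|X\|^2-\sum_{B\in\mathcal B}\frac{\langle X,T_B\rangle^2}{\|T_B\|^2}.$$
This is the criterion of Brault et al. (2017a), with their $c=3/4$ and $\Delta_n=m/n$.

Given a deterministic function $\mathrm{pen}=\mathrm{pen}_n$, let $\widehat K$ be the number of blocks of an admissible minimizer of
$$Q(\mathcal B)+\mathrm{pen}(|\mathcal B|).$$
We also define $\widetilde K$ as the number of blocks of a minimizer of $\|X-\sum_{B\in\mathcal B}\nu_BT_B\|^2$ over admissible $\mathcal B$ and amplitudes $|\nu_B|\ge\lambda$. This last criterion is additive over blocks, so dynamic programming computes $\widetilde K$.

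The risk of an estimator $\check K$ is
$$\mathcal R_n(\check K)=\sup_{\mu\in\Theta_n(\kappa)}\mathbb P_\mu(\check K\ne K^\star).$$

## 3. Theoretical results

The upper bounds require the following tuning.

**(A3)** $m/L\to r\in[1/2,1]$ and $(1-m/L)\sqrt{\log n}\to\infty$.

The second condition is automatic when $r<1$. Define
$$g(s)=\frac{s(1-s)}{2-s^2},\qquad \Psi(\beta)=\inf_{0<s<1}\frac{(2+s\beta)_+}{g(s)},\qquad \kappa_c(\beta,r)=\max\Big\{\Psi(\beta),\frac{\Psi(-\beta)}{2r^2}\Big\}.$$
The function $\Psi$ is nondecreasing and tends to infinity at $+\infty$. The maximum of $g$ is $s_0/4$, attained at $s_0=2-\sqrt2$, so that $\Psi(0)=8+4\sqrt2$. Put
$$\kappa^\star=\inf_\beta\kappa_c(\beta,1)\approx8.89 .$$

**Theorem 1.** *Assume (A1)–(A3), and let $\mathrm{pen}(K)=\beta K\log N$ with $\beta\in\mathbb R$ fixed.*

*(i) If $\kappa>\kappa_c(\beta,r)$, then $\mathcal R_n(\widehat K)\to0$.*

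*(ii) If $\kappa<\kappa_c(\beta,r)$ and the noise is Gaussian, then $\mathcal R_n(\widehat K)\to1$.*

*Remark 1.* Without a penalty, the threshold is $8+4\sqrt2$ for every $r\in[1/\sqrt2,1]$. For a fixed amplitude $\lambda$, the critical block length is therefore asymptotic to $\lambda^{-1}\sqrt{(8+4\sqrt2)\log n}$.

The next result allows any minimal length and nonlinear penalties.

**Theorem 2.** *Assume (A2) and Gaussian noise. Let $1\le m\le L$ be arbitrary. Suppose that, for each $n$, either $\mathrm{pen}$ is concave or $m>2L/3$.*

*(i) If $\kappa<\kappa^\star$, then $\mathcal R_n(\widehat K)\to1$.*

*(ii) If $\mathrm{pen}$ is also nondecreasing and $\kappa<8+4\sqrt2$, then $\mathcal R_n(\widehat K)\to1$.*

By Theorem 1, neither constant can be increased.

**Theorem 3.** *Assume (A2).*

*(i) If $\kappa<8$ and the noise is Gaussian, then $\inf_{\check K}\mathcal R_n(\check K)\to1$, where the infimum is over all estimators.*

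*(ii) If $\kappa>8$, and (A1) and (A3) hold with $r=1$, then $\mathcal R_n(\widetilde K)\to0$.*

*Remark 2.* The constants have a planar explanation. Take two adjacent blocks of length $L$ and amplitude $\lambda$. This signal and its merged version form an angle close to $\pi/4$, and unpenalized least squares separates them by the bisector. The split signal lies at distance about $\lambda L\sin(\pi/8)$ from the bisector. Comparing this with $\sqrt{2\log N}$ gives $\kappa=2/\sin^2(\pi/8)=8+4\sqrt2$. The merged signal lies $\sqrt2$ times farther away, so it pays to favor splitting. The optimal test uses the midpoint of the two signals, at distance $\lambda L/2$, and gives $\kappa=8$.

The upper bounds rest on inequalities that reduce every pair of partitions to this example. Let $\mathcal B$ and $\mathcal B'$ divide the same interval into $k$ and $k'$ intervals. A *piece* is a nonempty intersection $B\cap B'$ with $B\in\mathcal B$ and $B'\in\mathcal B'$. For each piece, write
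$$z=|B\cap B'|,\qquad q=z/|B|,\qquad p=z/|B'|.$$
Let $\pi_B$ be the number of unordered pairs of points of $B$ lying in different pieces. For $0\le u<1$, set
$$x_B=1-\sum_{\text{pieces of }B}pq^2,\qquad F_u(x)=\frac{(1-u/2)\,x}{1-ux}.$$

**Lemma 1.**

*(i) If all blocks of $\mathcal B$ have length at least $\ell$, then $\sum_B|B|^2F_u(x_B)\ge\ell^2(k-k')$.*

*(ii) If all blocks of $\mathcal B'$ have length at least $\ell$, then $\sum_B\pi_B\ge\ell^2(k'-k)$.*

*(iii) If all blocks of $\mathcal B'$ have length at least $\ell$ and $u\le2/3$, then $\sum_B|B|^2F_u(x_B)\ge2\ell^2(k'-k)$.*

Merging two blocks of length $\ell$ gives equality in (i). Halving a block of length $2\ell$ gives equality in (ii) and (iii).

## 4. Numerical illustration

The table gives rounded values of the formula for $\kappa_c$. No simulation is involved.

| $\beta$ | $-2$ | $-1.09$ | $0$ | $1$ | $2$ |
|---|---|---|---|---|---|
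| $\kappa_c(\beta,1)$ | 10.5 | 8.9 | 13.7 | 17.5 | 21.0 |
| $\kappa_c(\beta,1/2)$ | 42.0 | 35.6 | 27.3 | 18.7 | 21.0 |

The function $g$ is concave. Its values and tangents at $s=0.69$ and $s=0.52$ show that $\Psi(-1.09)$ and $\Psi(1.09)/2$ both lie in $(8.8,8.9)$. Since $\Psi$ is monotone, $8.8<\kappa^\star<8.9$. In particular,
$$8<\kappa^\star<8+4\sqrt2 .$$

## 5. Discussion

For counting blocks in this regime, the zero penalty of Brault et al. (2017a) has the best threshold among nondecreasing concave penalties. It nevertheless needs $1+1/\sqrt2$ times the minimax squared amplitude, because it merges blocks too readily. When $m\sim L$, a reward of about $1.09\log N$ per block removes most of this loss. Constraining the fitted amplitudes removes all of it.

These are worst-case statements about the number of blocks. The examples behind Theorems 1(ii) and 2 contain some blocks of very large amplitude, whereas those behind Theorem 3(i) have all amplitudes equal to $\lambda$. The upper bounds use $L$ to choose $m$, and $\widetilde K$ also uses $\lambda$. We do not treat data-driven penalties, nor the exact threshold for $r<1/2$.

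## 6. Proofs

The letter $C$ denotes constants that do not depend on $n$ or $\mu$. All $o(\cdot)$ terms are uniform over $\Theta_n(\kappa)$. We write $\zeta=\bar Y_{G_{01}}-\mu_0$, so that $\zeta=O_{\mathbb P}(1/n)$.

### 6.1. Proof of Lemma 1

Measure lengths in units of $\ell$ and $\pi_B$ in units of $\ell^2$. Thus we may take $\ell=1$. We have $F_u(x)\ge x$ for $x\ge1/2$, and $F_u(x)\ge x/(2(1-x))$ for $x\le1/2$. With sums over the pieces of $B$,
$$|B|x_B=\sum z(1-pq),\qquad |B|^2x_B=2\pi_B+\sum z^2(1-p).\tag{1}$$

**Proof of (i).** Put $S_{B'}=1-\sum_{\text{pieces of }B'}pq^2\ge0$. Then
$$\sum_Bx_B=k-k'+\sum_{B'}S_{B'}.\tag{2}$$
If $x_B\ge1/2$, then $|B|^2F_u(x_B)\ge x_B$.

Suppose that $x_B<1/2$. The weights $q$ sum to one over $B$, so some piece $B\cap B'$ has $pq\ge1-x_B>1/2$. In particular $p>1/2$, so different such blocks $B$ select different blocks $B'$.

The rest of $B'$ has length $v\le|B|(1-p)/p$, and each of its pieces has $q$-value at most $v$. Hence
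$$S_{B'}\ge1-pq^2-(1-p)v^2\ge x_B-(1-p)v^2 .$$
Using $p>1/2$ and $x_B\ge1-p$, we obtain
$$x_B-S_{B'}\le|B|^2\frac{(1-p)^3}{p^2}\le|B|^2\frac{1-p}{2p}\le|B|^2F_u(x_B).$$
Sum over $B$ and apply (2).

**Proof of (ii).** Now $p\le\min(1,z)$ for every piece. Let $\sigma_B=\sum_ip_i$, the sum being over the pieces of $B$. Then
$$\pi_B\ge\sum_{i<j}p_ip_j\ge\sigma_B-1.\tag{3}$$
Indeed, the last inequality is affine in each $p_i$ and holds when all $p_i\in\{0,1\}$. Finally, $\sum_B(\sigma_B-1)=k'-k$.

**Proof of (iii).** Let $\rho_B=(1-u/2)/(1-ux_B)$. Since $u\le2/3$, we have $\rho_B\ge u$. We claim that
$$2\rho_B\pi_B\ge2(\sigma_B-1)-u\sum_{\text{pieces of }B}p(1-p)^2.\tag{4}$$
This is trivial if $\sigma_B\le1$, and it follows from (3) if $x_B\ge1/2$.

In the remaining case, some piece has length $z>|B|/2$. Put $v=|B|-z$, and let $\sigma'$ be the sum of $p$ over the other pieces. Then $\sigma_B-1\le\sigma'\le v$. Together with $\pi_B\ge zv$ and (3), this gives
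$$\pi_B\ge\max(1,z)(\sigma_B-1).$$
By (1),
$$\rho_B\ge\phi(z):=\frac{1-u/2}{1-2uzv/(z+v)^2}.$$
On $[v,\infty)$, the function $\phi$ is nonincreasing, with $\phi(v)=1$. The function $z\phi(z)$ is nondecreasing, because $1/z-2uv/(z+v)^2$ has derivative $-z^{-2}+4uv(z+v)^{-3}\le0$. Therefore
$$\max(1,z)\,\rho_B\ge\phi(\max(1,v))\ge1-\tfrac u2(1-v)_+^2 .$$
It follows that $2\rho_B\pi_B\ge2(\sigma_B-1)-u(1-v)_+^2\sigma'$. Each of the other pieces has $(1-v)_+\le1-p$, which proves (4).

Combining (1), (4), $z\ge p$ and $\rho_B\ge u$ yields
$$|B|^2F_u(x_B)\ge2(\sigma_B-1)+\sum_{\text{pieces of }B}u\,p(1-p)(2p-1).\tag{5}$$
Sum over $B$ and group the last terms according to $B'$. If $B'$ has one or two pieces, its terms add up to zero.

If $B'$ has three or more pieces, one of them is a whole block $B_0\in\mathcal B$, with $p$-value $p_0$. For this block, replace (5) by
$$|B_0|^2F_u(x_{B_0})\ge0=2(\sigma_{B_0}-1)+2(1-p_0).$$
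The other pieces of $B'$ contribute at least $-(1-p_0)$ in total. Every group is thus nonnegative, and (iii) follows. ∎

### 6.2. Comparison of two least-squares fits

Let $V,W$ be subspaces, with orthogonal projections $P_V,P_W$. Put $H=P_V-P_W$, and view $A=P_V-P_VP_WP_V$ as an operator on $V$. For $\theta\in V$ and $0\le s<1$, define
$$J_s=\min_y\big\{\|y-\theta\|^2+s\langle y,Hy\rangle\big\}.$$

**Lemma 2.** *We have*
$$J_s=s(1-s)\langle\theta,A(\mathrm{Id}-s^2A)^{-1}\theta\rangle.\tag{6}$$
*Suppose further that $V$ and $W$ are spanned by the triangles of $\mathcal B$ and $\mathcal B'$, that all block lengths are at least $m$, and that $\theta=\sum_Ba_BT_B$. Put $\omega=m/(m+1)$, $u=\omega s^2$ and $E=\sum_Ba_B^2|B|^2x_B$. Then*
$$\|\theta-P_W\theta\|^2\ge\frac{\omega E}2,\qquad J_s\ge\frac{\omega s(1-s)}{2-u}\sum_Ba_B^2|B|^2F_u(x_B)\ge\frac{\omega s(1-s)}2E.\tag{7}$$

*Proof.* The minimum equals $\|\theta\|^2-\langle\theta,(\mathrm{Id}+sH)^{-1}\theta\rangle$. Direct expansion gives $H^2P_V=P_VHP_V=A$, a standard identity for two projections (see Halmos, 1969). Since $(\mathrm{Id}+sH)^{-1}=(\mathrm{Id}-sH)(\mathrm{Id}-s^2H^2)^{-1}$, the inner product above equals $\langle\theta,(\mathrm{Id}-sA)(\mathrm{Id}-s^2A)^{-1}\theta\rangle$. This proves (6).

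The normalized triangles of $B$ and $B'$ have inner product
$$c_{BB'}=\frac{z(z+1)}{\sqrt{|B|(|B|+1)|B'|(|B'|+1)}}.$$
The weights $p$ sum to one over each $B'$. By the Cauchy–Schwarz inequality, for any real numbers $b_B$,
$$\sum_{B'}\Big(\sum_Bc_{BB'}b_B\Big)^2\le\sum_{\text{pieces}}\frac{c_{BB'}^2}{p}\,b_B^2 .$$
Moreover,
$$\frac{c_{BB'}^2}p=q\,\frac{z+1}{|B|+1}\,\frac{z+1}{|B'|+1}\le q\,\big(1-\omega(1-q)\big)\big(1-\omega(1-p)\big)\le q\,\big(1-\omega(1-pq)\big).$$
Hence $A\succeq\mathrm{diag}(\omega x_B)$ in the basis of normalized triangles. Matrix inversion reverses order, so $A\mapsto A(\mathrm{Id}-s^2A)^{-1}$ preserves it. Since $\|T_B\|^2\ge|B|^2/2$, (7) follows. ∎

### 6.3. A deviation inequality

Fix the true boundaries. A *configuration* consists of indices $0\le i<i+k\le K^\star$ and integers $e_0<\dots<e_{k'}$ in $[1,n+1]$, with gaps at least $L/3$, such that $|e_0-t_i|\le L/4$ and $|e_{k'}-t_{i+k}|\le L/4$.

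Let $\mathcal B$ cut the interval $[e_0,e_{k'})$ at $t_{i+1},\dots,t_{i+k-1}$, and let $\mathcal B'$ cut it at $e_1,\dots,e_{k'-1}$. Let $\Pi$ be the projection onto the span of the triangles of both partitions, and put
$$D=\frac1L\sum_{l=0}^{k'}\min_j|e_l-t_j| .$$

**Lemma 3.** *Assume (A1) and (A2), and fix $\gamma>0$. With probability $1-o(1)$, every configuration satisfies*
$$\|\Pi\varepsilon\|^2\le(2+\gamma)\log N+C\big((k+k')\log\log n+D\big).$$

*Proof.* For each piece $J=B\cap B'$, consider the triangle over $J$ and the rectangle $J_-\times J$, where $J_-$ is the part of $B\cup B'$ to the left of $J$. Discard empty rectangles. These at most $2(k+k')$ sets are disjoint, and every triangle of either partition is a union of some of them. Writing $Z_R=|R|^{-1/2}\sum_R\varepsilon_{i,j}$ for each such set $R$, we get
$$\|\Pi\varepsilon\|^2\le\sum_RZ_R^2 .$$

Put $\delta=1/\log n$. Let $\mathcal G$ consist of the integers $\lceil(1+\delta)^j\rceil$ with $(1+\delta)^j\le L$ and the integers $\lceil j\delta L\rceil$, for $j\ge0$. For every integer $d\ge0$, there is $d'\in\mathcal G$ with $0\le d-d'\le\delta\min(d,L)$. Also,
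$$\sum_{d\in\mathcal G}e^{-d/L}\le C\log^2n .$$

Move each $e_l$ towards its nearest true boundary, from distance $d$ to distance $d'$. A piece with endpoint $e_l$ has length at least $\min(d,L/3)$. Thus each endpoint of a piece moves by at most $3\delta$ times the length of that piece. For large $n$, the order of the endpoints is preserved, and each $R$ becomes a set $R'$ with $|R\triangle R'|\le C\delta|R|$.

The normalized indicators of $R$ and $R'$ are within $C\sqrt\delta$ of each other, and there are $O(n^8)$ possible pairs. By (A1) and a union bound, with probability $1-o(1)$ all such pairs satisfy $|Z_R-Z_{R'}|\le C$. As $\gamma$ is arbitrary and rounding does not increase $D$, it suffices to bound $\sum_RZ_R^2$ for rounded configurations.

In a given configuration, the $Z_R$ are independent, and (A1) implies $\mathbb E e^{Z_R^2/(2+\gamma)}\le(1+2/\gamma)^{1/2}$. Hence
$$\mathbb P\Big(\sum_RZ_R^2>(2+\gamma)x\Big)\le C^{k+k'}e^{-x}.$$
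Take $x=\log N+D+4(k+k')\log\log n$.

Given $i,k,k'$, the nearest true boundaries form a monotone sequence, for which there are at most $2^{k+k'+1}$ choices. The sum of $e^{-D}$ over the corresponding rounded configurations is therefore at most $(C\log^2n)^{k+k'}$. There are at most $N$ values of $i$. The total probability is at most
$$\sum_{k,k'\ge1}(C/\log^2n)^{k+k'}=o(1).\qquad∎$$

### 6.4. Proofs of Theorems 1(i) and 3(ii)

Put $h=\sqrt{\log n}$, so that $\lambda^2L^2\ge h^2/C$. Fix a small $\gamma>0$. We work on the event of Lemma 3, intersected with $\{n|\zeta|\le\sqrt h\}$. Suppose that the estimated partition has the wrong number of blocks. We derive a contradiction for large $n$.

**Step 1: localization.** For $0<j<K^\star$, put
$$w_j=\max\big(a_j^2|B_j|,\;a_{j+1}^2|B_{j+1}|\big)\ge\lambda^2L .$$
Call an estimated boundary $e$ an *anchor attached to $t_j$* if $w_j|e-t_j|\le h$. The endpoints $1$ and $n+1$ are also anchors, attached to $t_0$ and $t_{K^\star}$. By (A3), every anchor lies within $CL/h=o(L-m)$ of its true boundary. Distinct anchors are therefore attached to distinct true boundaries, in the same order.

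Since the total counts differ, there are consecutive anchors $e_0<e_{k'}$, attached to $t_i<t_{i+k}$, that enclose $k'\ne k$ estimated blocks. They define a configuration, with partitions $\mathcal B,\mathcal B'$ and spaces $V,W$.

The blocks of $\mathcal B$ are true blocks whose lengths have changed by $o(L-m)$. So *replacing $\mathcal B'$ by $\mathcal B$ in the estimated partition is admissible*.

Give each $B\in\mathcal B$ the amplitude $a_B$ of the corresponding true block, and let $\theta=\sum_Ba_BT_B$. On the triangle over $[e_0,e_{k'})$, the arrays $\theta$ and $\mu-\mu_0\mathbf 1$ can differ only in the rows $[e_0,t_i)$ and the columns $[t_{i+k},e_{k'})$. By the definition of an anchor, both arrays have squared norm at most $Ch$ there. Thus $\xi=\Pi X-\theta$ satisfies
$$\|\xi\|\le\|\Pi\varepsilon\|+C\sqrt h.\tag{8}$$

**Step 2: the remainder in Lemma 3 is negligible.** Let $E$ be as in Lemma 2. Lemma 1 with $u=0$ gives
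$$E\ge\lambda^2m^2|k-k'|\ge h^2|k-k'|/C.\tag{9}$$

For $0<l<k'$, let $d_l$ be the distance from $e_l$ to the nearest boundary of $\mathcal B$. If $e_l$ lies in the left half of $B$, the piece starting at $e_l$ has length at least $m/2$ and has $d_l$ points of $B$ to its left. Therefore $\pi_B\ge(m/2)\sum d_l$, where the sum is over the left half. The same holds for the right half. By (1),
$$E\ge\frac{\lambda^2m}2\sum_ld_l .$$
Since $\min_j|e_l-t_j|\le2d_l$, this and (9) give $D\le CE/h^2$. They also show that at most $CE/h^2$ indices have $d_l\ge m/4$.

Now suppose that $d_l<m/4$. The nearest boundary of $\mathcal B$ is then some $t_j$ with $i<j<i+k$. As $e_l$ is not an anchor, $w_jd_l>h$. One of the two blocks $B\in\mathcal B$ adjacent to $t_j$ has $a_B^2|B|\ge w_j/2$.

Consider the piece cut from this $B$ by the estimated block straddling $t_j$. Either $z=d_l$ and $q\le1/2$, or $z\ge d_l$ and $p\le z/(z+d_l)$. In both cases $z(1-pq)\ge d_l/2$, so (1) gives $a_B^2|B|^2x_B\ge h/4$. Each $B$ is used at most twice, so there are at most $8E/h$ such indices.

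Together with (9), these counts yield $k+k'\le CE/h$. Lemma 3 and (8) now give
$$\|\xi\|^2\le(2+2\gamma)\log N+o(E).\tag{10}$$

**Step 3: conclusion for $\widehat K$.** Optimality of the estimated partition implies
$$\langle X,HX\rangle\le\beta(k-k')\log N .$$
Take $y=\Pi X$ in the definition of $J_s$. For fixed $s\in(0,1)$, (7) gives $E\le CJ_s$, and so (10) yields
$$(1-o(1))J_s\le\big(2+2\gamma+s\beta(k-k')\big)\log N .$$
Apply (7) and Lemma 1, with $\ell=(1-o(1))L$ in part (i) and $\ell=m$ in part (iii). Writing $v=2r^2\kappa$, we obtain
$$(k-k')\big(\kappa g(s)-s\beta-o(1)\big)\le2+2\gamma\quad\text{if }k>k',\tag{11}$$
$$(k'-k)\big(vg(s)+s\beta-o(1)\big)\le2+2\gamma\quad\text{if }k<k'\text{ and }s\le4/5.\tag{12}$$

Since $\kappa>\Psi(\beta)$, some $s_1\in(0,1)$ has $\kappa g(s_1)-s_1\beta>2$. Since $v>\Psi(-\beta)$, some $s_2\in(0,1)$ has $vg(s_2)+s_2\beta>2$. We can arrange that $s_2\le4/5$:

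- If $\beta\le v/4$, then $vg(s)+s\beta$ decreases on $[4/5,1)$, because $g'(s)=(2-4s+s^2)/(2-s^2)^2<-1/4$ there.
- If $\beta>v/4$, then $v\ge\kappa/2>\Psi(0)/2$. Hence $vg(s_0)+s_0\beta>2vg(s_0)>2$, and we take $s_2=s_0$.

The values $s_1,s_2$ depend only on $\kappa,\beta,r$. If $\gamma$ was chosen small enough, they contradict (11) and (12) respectively.

**Step 4: conclusion for $\widetilde K$.** Let $\tilde\theta\in W$ be the fitted signal on the blocks of $\mathcal B'$. Since $\theta$ is a feasible replacement, $\|\Pi X-\tilde\theta\|\le\|\xi\|$. Hence $\|\tilde\theta-\theta\|\le2\|\xi\|$.

The two arrays differ by at least $\lambda$ wherever exactly one of them vanishes. Lemma 1(ii), with the partitions exchanged if necessary, gives $\|\tilde\theta-\theta\|^2\ge\lambda^2m^2$. Also $\|\tilde\theta-\theta\|^2\ge\omega E/2$ by (7). Thus (10) implies $(1-o(1))\kappa\le8+8\gamma$, which is false for small $\gamma$. ∎

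### 6.5. Proof of Theorem 3(i)

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961) in the following form. If independent integer-valued variables have largest atoms $q_1,\dots,q_M$, then every atom of their sum is at most $C(\sum_i(1-q_i))^{-1/2}$.

Take $M=\lfloor N/10\rfloor$ consecutive intervals of length $2L$. Independently and with equal probabilities, make each of them one block or two blocks of length $L$. Divide the remaining locations into three nearly equal blocks. Set $\mu_0=0$ and all amplitudes equal to $\lambda$.

The two options for an interval differ by $\lambda$ on $L^2$ entries. Their log-likelihood ratio has law $\mathcal N(\pm\frac\kappa2\log N,\kappa\log N)$, so it lies in $[-1,1]$ with probability $N^{-\kappa/8+o(1)}$. For $\kappa<8$, the number of intervals where this happens tends to infinity in probability.

The choices are independent under the posterior. By the Kolmogorov–Rogozin inequality, the largest posterior atom of $K^\star$ tends to zero in probability. The Bayes error, and hence the minimax risk, tends to one. ∎

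### 6.6. Proofs of Theorems 1(ii) and 2

**Lemma 4.** *Let $V,W$ be lines through the origin of $\mathbb R^2$ at angle $\pi/4$, and let $\theta\in V$ satisfy $2<\|\theta\|^2<\Psi(\beta)$. Then some $y$ satisfies $\|y-\theta\|^2<2$ and $\langle y,Hy\rangle<\beta$.*

*Proof.* By (6), $J_s-s\beta$ equals $f(s):=\|\theta\|^2g(s)-s\beta$, and $f<2$ on $[0,1)$. Letting $s\to1$ gives $-\beta\le2$, so $f'(1)=-\|\theta\|^2-\beta<0$. Thus $f$ attains its maximum over $[0,1]$ at some $s<1$, where $f'(s)\le0$ and $sf'(s)=0$.

At the minimizer $y=(\mathrm{Id}+sH)^{-1}\theta$, differentiation gives $f'(s)=\langle y,Hy\rangle-\beta$. Hence $\langle y,Hy\rangle\le\beta$ and $\|y-\theta\|^2=f(s)<2$. Since $H$ is indefinite, a small perturbation makes the first inequality strict. ∎

**Reduction to two cases.** Put
$$M=\lfloor N/10\rfloor,\qquad K_0=4M,\qquad \beta_n=\frac{\mathrm{pen}(K_0)-\mathrm{pen}(K_0-1)}{\log N}.$$
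Passing to subsequences, assume that $\beta_n\to\beta\in[-\infty,\infty]$, that $\max(m/L,1/2)\to r$, and that $m>2L/3$ holds either always or never. Set $\kappa_c(\pm\infty,r)=\infty$.

It suffices to prove that the risk tends to one when $\kappa<\kappa_c(\beta,r)$. Indeed, $\kappa_c(\beta,r)\ge\kappa^\star$ always, and $\kappa_c(\beta,r)\ge\Psi(0)$ when $\beta\ge0$.

The classes $\Theta_n(\kappa)$ decrease with $\kappa$, and $\kappa_c\ge\Psi(0)/2>6$. We may therefore assume that $\kappa\ge6$. After replacing an infinite $\beta$ by a large finite value of the same sign, one of the following holds:

- **(S)** $2r^2\kappa<\Psi(-\beta)$ and $\limsup\beta_n\le\beta$.
- **(M)** $\kappa<\Psi(\beta)$ and $\liminf\beta_n\ge\beta$. In addition, either $m>2L/3$, or $\beta>0$ and $\mathrm{pen}$ is concave.

To see that these cases are exhaustive, note that $\kappa<\Psi(\beta)$, $\beta\le0$ and $m\le2L/3$ together imply $2r^2\kappa<\kappa<\Psi(-\beta)$.

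**The signals.** Take $\mu_0=0$ and $M$ intervals of length $2\ell$, called *cells*.

- In case (S), let $\ell=\max(m,\lceil L/2\rceil)$. Each cell is one block of amplitude $\lambda$.
- In case (M), let $\ell=L$. Each cell consists of two equal blocks of amplitude $\lambda$.

Follow each cell by a block of length $L$, called a *separator*. Divide the remaining locations into nearly equal separators, $2M-1$ of them in case (S) and $M$ in case (M). Then $K^\star=K_0-1$ in case (S) and $K^\star=K_0$ in case (M).

Give the separators a common amplitude $\Lambda$. For fixed $n$, as $\Lambda\to\infty$, the ratio $Q(\mathcal B)/\Lambda^2$ has a positive limit unless every separator is a block of $\mathcal B$. Meanwhile, $Q$ stays bounded at the true partition. Choose $\Lambda$ so large that, with probability at least $1-1/n$, every minimizer contains all separators as blocks. For large $n$, the signal belongs to $\Theta_n(\kappa)$.

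We condition on $\zeta$, and may assume that $|\zeta|\le N^{1/4}/n$. The restrictions of $X$ to the cells are then i.i.d., and $\zeta$ shifts the mean of each by a vector of norm $O(N^{-3/4})$.

**Change of measure.** In one cell, let $U$ be the sum of the triangles of its two halves, and let $R$ be the indicator of the rectangle between them. For $y\in\mathbb R^2$, let $\mathbb Q_y$ be the Gaussian law on the cell with identity covariance and mean
$$\ell^{-1}\sqrt{\log N}\,(y_1U+y_2R).$$
Put $\theta=r\sqrt\kappa\,(1,1)$ in case (S), and $\theta=(\sqrt\kappa,0)$ in case (M). Under $\mathbb Q_y$, the log-density of the true law with respect to $\mathbb Q_y$ is $-(\|y-\theta\|^2/2+o_{\mathbb P}(1))\log N$. This gives the following fact.

$(\ast)$ If $\|y-\theta\|^2<2$, there is $\gamma>0$ such that any event whose $\mathbb Q_y$-probability tends to one has true conditional probability at least $N^{-1+\gamma}$ for large $n$. In particular, it occurs in some cell with probability tending to one.

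Under $\mathbb Q_y$, cutting the cell at its midpoint lowers $Q$ by $(\Gamma_0+o_{\mathbb P}(1))\log N$, where
$$\Gamma_0=y_1^2-(y_1+y_2)^2/2 .$$

**Case (S).** Here $\|\theta\|^2=2r^2\kappa\ge3$. Apply Lemma 4 with $V$ the diagonal, $W$ the first axis and $-\beta$ in place of $\beta$. It gives $y$ with $\|y-\theta\|^2<2$ and $\Gamma_0>\beta$.

By $(\ast)$, with probability tending to one, halving some cell improves the penalized criterion of the true partition. But the true partition is the only one that has $K_0-1$ blocks and contains all separators. Hence $\widehat K\ne K^\star$.

**Case (M).** Apply Lemma 4 with $V$ the first axis and $W$ the diagonal. It gives $y$ with $\|y-\theta\|^2<2$ and $\Gamma_0<\beta$. Since $\kappa\ge6$, we have $|y_2/y_1|\le1/\sqrt2$, so $\tau=1-y_2/y_1$ lies in $[1/4,2]$.

We must also control cuts away from the midpoint. The noise sums over triangles sharing an endpoint of the cell are values of a Gaussian random walk. By the law of the iterated logarithm, their normalized maximum is $O_{\mathbb P}(\sqrt{\log\log n})$. So, under $\mathbb Q_y$ and uniformly in $w\in[0,1]$, a cut at distance $wL$ from the midpoint lowers $Q$ by $(\Gamma_w+o_{\mathbb P}(1))\log N$, where
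$$\Gamma_w=\frac{y_1^2}2\Big[(1-w)^2+\Big(1+w-\frac{2\tau w}{1+w}\Big)^2-(2-\tau)^2\Big]
=\Gamma_0+y_1^2\,w\Big[w-2\tau+\frac{2\tau^2w}{(1+w)^2}\Big].$$
The last bracket increases on $[0,1]$. At $w=1/3$ it equals $1/3-2\tau+3\tau^2/8<0$. Since $\Gamma_1=0$, it follows that
$$\Gamma_w\le\Gamma_0\quad(w\le1/3),\qquad\qquad\Gamma_w\le\max(\Gamma_0,0)\quad(w\le1).$$

Call a cell *mergeable* if every admissible cut into two blocks lowers $Q$ by less than $\beta_n\log N$. If $m>2L/3$, admissible cuts have $w<1/3$, and otherwise $\beta>0$. In both situations, a cell is mergeable with $\mathbb Q_y$-probability tending to one, so $(\ast)$ applies.

*Suppose that $m>2L/3$.* No cell can hold three blocks. A partition that has $K_0$ blocks and contains the separators thus has exactly two blocks in each cell. If some cell is mergeable, this partition is not a minimizer. Hence $\mathbb P(\widehat K=K^\star)\to0$.

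*Suppose that $\mathrm{pen}$ is concave.* For all $K$,
$$\mathrm{pen}(K)\le\mathrm{pen}(K_0)+\beta_n(K-K_0)\log N .$$
A minimizer with $K_0$ blocks therefore also minimizes $Q(\mathcal B)+\beta_n|\mathcal B|\log N$. Let $Z_i$ be the number of blocks in the optimal partition of cell $i$ for this additive criterion; that partition is almost surely unique. Outside an event of probability $1/n$, the equality $\widehat K=K_0$ requires $\sum_iZ_i=2M$.

Given $\zeta$, the $Z_i$ are i.i.d., and $\mathbb P(Z_1\ne2\mid\zeta)\ge N^{-1+\gamma}$ by $(\ast)$. The law of $Z_1$ is within $O(N^{-3/4})$ in total variation of its law when $\zeta=0$. There are two possibilities.

- If $\mathbb P(Z_1=2\mid\zeta=0)\ge N^{-1/2}$, every conditional atom of $Z_1$ is at most $1-\min(N^{-1+\gamma},N^{-1/2}/2)$. The Kolmogorov–Rogozin inequality gives $\mathbb P(\sum_iZ_i=2M)\to0$.
- Otherwise, modify the signal by turning the blocks of all cells but the first into separators, increasing $\Lambda$ if needed. This leaves $K^\star$ unchanged. A correct count now requires $Z_1=2$, which has probability $o(1)$.

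In every case, $\mathcal R_n(\widehat K)\to1$. ∎
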